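\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T_h}
\newcommand{\E}{\mathcal E_h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\tO}{\widetilde O}
\newcommand{\tb}[1]{|\!|\!|#1|\!|\!|}

\title{A preconditioner of nearly linear cost for the lowest order weak Galerkin
method with one arbitrary direction of strong diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

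\begin{document}
\maketitle

\begin{abstract}
We construct an auxiliary space multigrid preconditioner for the lowest order weak
Galerkin discretization of the Dirichlet problem for anisotropic diffusion, on
shape-regular simplicial meshes in 2D and 3D. The diffusion matrix is assumed to be
uniformly comparable to $I+\bb\bb^t$, where the vector field $\bb$ is constant on each
element and otherwise arbitrary. It need not be smooth, of moderate size, or aligned with
the mesh. The condition number of the preconditioned system is bounded independently of
the mesh size and of $\bb$. On a mesh with $N$ elements, the randomized setup and each
application cost $N$ times a fixed power of $\log((2+\|\bb\|_\infty)/h_{\min})$
operations in exact arithmetic. The construction uses the fact that each unknown of the
reduced weak Galerkin system belongs to only two elements. This allows the anisotropic
term to be carried to all coarse levels in a compressed form. The result extends to a
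stabilized weak Galerkin method on shape-regular polytopal meshes.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron, scaled to
have diameter one. We study the problem
\begin{equation}\label{eq:pde}
\begin{aligned}
-\nabla\cdot(\mathbb A\nabla u)&=f&&\text{in }\Omega,\\
u&=0&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
with a symmetric matrix $\mathbb A$ that has one direction of strong diffusion. By this
we mean that, for some constants $0<\alpha\le\beta$,
\begin{equation}\label{eq:coef}
\alpha\big(|\xi|^2+(\bb(x)\cdot\xi)^2\big)\le\xi^t\mathbb A(x)\xi\le
\beta\big(|\xi|^2+(\bb(x)\cdot\xi)^2\big),\qquad \xi\in\mathbb R^d,\ x\in\Omega,
\end{equation}
where $\bb$ is constant on each mesh element. The length and the direction of $\bb$ may
change arbitrarily from one element to the next. For example, \eqref{eq:coef} holds for
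every elementwise constant $\mathbb A$ whose $d-1$ smallest eigenvalues lie in
$[\alpha,\beta]$, whatever its largest eigenvalue and its eigenvectors are. Such
coefficients describe heat conduction along fibers or along the field lines of a
magnetized plasma. Our aim is a solver for the weak Galerkin discretization of
\eqref{eq:pde} whose cost is nearly linear throughout this class.

The weak Galerkin method is due to Wang and Ye \cite{WangYe}. Chen, Wang, Wang and Ye
\cite{CWWY} preconditioned it by the auxiliary space method \cite{Xu}, with the
conforming linear element as the auxiliary space. They treated both the original system
and the reduced system for the unknowns on edges/faces; see also \cite{LiXie}. Their
bounds are uniform in the mesh size on quasi-uniform meshes, but depend on the ratio of
the extreme eigenvalues of $\mathbb A$. Under \eqref{eq:coef}, comparison with the
isotropic problem gives a number of conjugate gradient steps proportional to
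$1+\|\bb\|_\infty$. Nested dissection \cite{George} is insensitive to $\bb$, but in three
dimensions it uses $O(N^2)$ operations and $O(N^{4/3})$ storage for $N$ elements.

Let $h_{\min}$ be the smallest element diameter, and put
\begin{equation}\label{eq:logs}
L=1+\log(1/h_{\min}),\qquad \Lambda=L+\log(1+\|\bb\|_\infty).
\end{equation}
We prove the following.
\begin{itemize}
\item For the lowest order weak Galerkin method on a shape-regular simplicial mesh, not
necessarily quasi-uniform, there is a preconditioner with condition number
$O(\beta/\alpha)$, uniformly in the mesh size and in $\bb$. It is constructed with
probability at least $1-1/N$, and applied, in $O(N\Lambda^c)$ arithmetic operations, where
$c$ is an absolute constant. This holds for the original and for the reduced system
(Theorem \ref{thm:main}).
\item The same is true for a stabilized weak Galerkin method with constant weak gradients
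on shape-regular polytopal meshes (Theorem \ref{thm:poly}).
\end{itemize}
Thus the anisotropy enters the cost only through a power of its logarithm.

Robust multigrid convergence is known when the strong direction follows the mesh lines
\cite{BrambleZhang,Neuss}, and there is a two-level theory for certain nonaligned plane
meshes \cite{YuXuZikatanov}. An auxiliary space solver for strongly anisotropic problems is
developed and tested in \cite{Green}, and the limitations of overlapping Schwarz smoothers
are studied in \cite{Krzysik}. Another approach approximates each element matrix by a
graph Laplacian \cite{Avron,BHV} and then calls a fast Laplacian solver
\cite{SpielmanTeng}. It allows arbitrary scalar jumps, but the approximation deteriorates
on elements with strong nonaligned anisotropy. We know of no earlier bound of nearly linear
cost for an arbitrary field of strong directions.

Let us describe the idea. The reduced matrix is equivalent to an isotropic stiffness
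matrix plus $H^tH$, where $H$ has one row for each element. A face belongs to two elements,
so each \emph{column} of $H$ has at most two nonzero entries. Hence $I+HH^t$ becomes
diagonally dominant after a diagonal scaling \cite{BCPT}, and Daitch and Spielman
\cite{DaitchSpielman} showed that systems with such matrices can be solved in nearly linear
time. If the isotropic part were diagonal, the Woodbury identity would now solve the
problem. Replacing it by a diagonal matrix, however, costs a factor $h^{-2}$ in the
condition number on a uniform mesh.

We therefore make this replacement gradually. On level $j$, the isotropic energy on
aggregates of at most $2^{dj}$ elements is replaced by a weighted distance from the
constants, while $H^tH$ is left unchanged. The interiors of the aggregates can then be
eliminated, and the result can be compressed to about $N2^{-j}$ numbers. We arrange that
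consecutive levels are spectrally equivalent with a ratio of at most $4$. These two rates
are exactly at the threshold of a polynomially accelerated W-cycle, for which both the work
and the condition number then gain only a factor proportional to the number of levels.

Several ingredients are borrowed. Distances from subdomain constants appear in the
substructuring preconditioners of \cite{BPS}, and the cycle is the algebraic multilevel
iteration of Axelsson and Vassilevski \cite{AV}. Alternating approximation with elimination
is the principle of the Laplacian solvers in \cite{LPS,SpielmanTeng}. We use the
algorithms of \cite{DKPRS,KyngSachdeva} as subroutines, and randomly shifted dyadic cubes
as in \cite{Arora}. What is new is the hierarchy \eqref{eq:Aj} and its compressed form
\eqref{eq:Tj}, which make these tools applicable to \eqref{eq:coef}.

Section \ref{sec:wg} recalls the scheme and its reduced system. Section \ref{sec:aux}
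introduces the auxiliary space. In Section \ref{sec:mg} we compress the coarse problems,
analyze the cycle, and prove the main theorem. Section \ref{sec:poly} treats polytopal
meshes and lists the limitations of the result.

\section{A weak Galerkin scheme and its reduced system}\label{sec:wg}
Let $\T$ be a conforming, shape-regular simplicial mesh of $\Omega$ with $N\ge2$ elements.
An element $K$ has diameter $h_K$ and barycenter $\bx_K$. We speak of faces also when
$d=2$, and write $\E$ for the set of interior faces. Constants hidden in $\lesssim$,
$\approx$ and $O(\cdot)$ depend only on $\Omega$ and the shape regularity, and the
algorithms may use them. We write $\tO(n)$ for $O(n\Lambda^c)$ with an absolute constant
$c$. Note that $\log N\lesssim L$. Inequalities between symmetric matrices refer to their
quadratic forms, and $|\cdot|$ denotes the Euclidean norm of a vector or the measure of a
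set.

The space $V_h$ consists of pairs $v=\{v_0,v_b\}$, where $v_0$ is constant on each element
and $v_b$ has a constant value $v_e$ on each face $e$, with $v_e=0$ on $\partial\Omega$.
The weak gradient on $K$ is the member of
$RT_0(K)=\mathbb R^d+\mathbb R\,(\bx-\bx_K)$ determined by
\begin{equation}\label{eq:wgrad}
(\nabla_wv,\bq)_K=-(v_0,\nabla\cdot\bq)_K+\langle v_b,\bq\cdot\bn\rangle_{\partial K}
\qquad\text{for all }\bq\in RT_0(K).
\end{equation}
The scheme \cite{WangYe} determines $u_h\in V_h$ from
\begin{equation}\label{eq:wg}
a_h(u_h,v):=(\mathbb A\nabla_wu_h,\nabla_wv)=(f,v_0)\qquad\text{for all }v\in V_h.
\end{equation}
Its matrix, which we regard as given, and the reduced matrix of \cite{CWWY} are
\[
A=\begin{pmatrix}A_0&A_{0b}\\A_{0b}^t&A_b\end{pmatrix},\qquad
A_r=A_b-A_{0b}^tA_0^{-1}A_{0b}.
\]
The block $A_0$ is diagonal, and $A_r$ acts on $V_b=\mathbb R^{\E}$. From now on $u$
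denotes a vector in $V_b$, extended by zero to the boundary faces. Put
$\omega_K=h_K^{d-2}$ and
\[
\bg_K(u)=\frac1{|K|}\sum_{e\subset\partial K}|e|\,u_e\,\bn_{K,e},\qquad
|u|_1^2=\sum_{K\in\T}\omega_K\min_{t\in\mathbb R}\sum_{e\subset\partial K}(u_e-t)^2,
\]
where $\bn_{K,e}$ is the outward unit normal. Define $H:V_b\to\mathbb R^{\T}$ by
\[
(Hu)_K=|K|^{1/2}\,\bb|_K\cdot\bg_K(u).
\]
The entries of $H$ are $O(\|\bb\|_\infty)$. Apart from this bound, we use only two of its
properties:
\begin{itemize}
\item[(H1)] column $e$ of $H$ is supported on the two elements that share $e$;
\item[(H2)] row $K$ of $H$ sums to zero if $K$ has no face on $\partial\Omega$.
\end{itemize}
Let $M$ be the sparse symmetric matrix with $u^tMu=|u|_1^2+|Hu|^2$.

\begin{lemma}\label{lem:model}
Under \eqref{eq:coef}, we have $\alpha M\lesssim A_r\lesssim\beta M$.
\end{lemma}
\begin{proof}
The number $u^tA_ru$ is the minimum of $a_h(v,v)$ over all $v$ with $v_b=u$. It is
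therefore enough to treat $\mathbb A=I+\bb\bb^t$. Constant test functions in
\eqref{eq:wgrad} give $\nabla_wv=\bg_K(u)+\mu_K(\bx-\bx_K)$ on $K$. The two terms are
orthogonal in $(\mathbb A\cdot,\cdot)_K$, and the test function $\bx-\bx_K$ shows that
$\mu_K=0$ for one value of $v_0|_K$. Hence
\begin{equation}\label{eq:CR}
u^tA_ru=\sum_K|K|\,\bg_K(u)^t\mathbb A\,\bg_K(u)=\sum_K|K|\,|\bg_K(u)|^2+|Hu|^2 .
\end{equation}
The vector $\bg_K(u)$ is the gradient of the affine function with the values $u_e$ at the
face barycenters. By scaling, the last sum is equivalent to $|u|_1^2$.
\end{proof}

The next lemma is a local version of the transfer to conforming functions in \cite{CWWY}.
It is used only in the analysis.

\begin{lemma}\label{lem:companion}
For each $u\in V_b$ there is a continuous piecewise linear $w\in H_0^1(\Omega)$ with
\[
\|\nabla w\|^2+\sum_K\omega_K\sum_{e\subset\partial K}\|u_e-w\|_{L^\infty(K)}^2
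\lesssim|u|_1^2 .
\]
\end{lemma}
\begin{proof}
At an interior vertex $z$, let $w(z)$ be any face value of any element containing $z$. At
a boundary vertex, let $w(z)=0$. Suppose that $z\in K$ and $e\subset\partial K$. Starting
from $K$ and crossing faces that contain $z$, we reach the chosen element, or an element
with a boundary face, in a bounded number of steps. Thus $u_e-w(z)$ is a sum of boundedly
many differences, each between two face values of one element containing $z$. These
elements have comparable diameters. Squaring and summing bounds the second term. The first
follows from $\|\nabla w\|_K^2\lesssim\omega_K\|u_e-w\|_{L^\infty(K)}^2$.
\end{proof}

\section{An auxiliary space built from aggregates}\label{sec:aux}
In this section we construct a hierarchy of aggregates, which depends only on the mesh,
and a quadratic form on each of its levels.

\subsection{Aggregates}
Assume that $\Omega\subset[0,1]^d$, and choose $\tau$ uniformly at random in $[0,1)^d$. A
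\emph{dyadic cube} is $[0,2)^d-\tau$ or any half-open cube obtained from it by repeated
subdivision into $2^d$ equal children. The side length of $q$ is $s(q)$.

Let $J$ be the least integer with $2^{dJ}\ge N$, so that $1\le J\lesssim L$. For
$0\le j\le J$, take the maximal dyadic cubes that contain at most $2^{dj}$ of the points
$\bx_K$. Each of them that contains at least one such point defines an \emph{aggregate}
$\{K:\bx_K\in q\}$. The aggregates form a partition $\cP_j$ of $\T$, which refines
$\cP_{j+1}$ for $j<J$. The partition $\cP_0$ consists of single elements, and
$\cP_J=\{\T\}$.

The \emph{skeleton} $\Gamma_j$ is the set of interior faces whose two elements belong to
different aggregates of $\cP_j$. Let $\cV_j$ be the space of functions that are constant on
each aggregate of $\cP_j$ and vanish on every aggregate having a face on
$\partial\Omega$. Then
\[
\E=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_J=\emptyset,\qquad
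\cV_0\supset\cV_1\supset\dots\supset\cV_J=\{0\}.
\]
For an array $z=(z_{K,e})$, indexed by the elements and their faces, set
\[
\tb z^2=\sum_K\omega_K\sum_{e\subset\partial K}z_{K,e}^2 .
\]
We identify $u\in V_b$ with the array $z_{K,e}=u_e$, and $v\in\cV_j$ with the array
$z_{K,e}=v|_K$.

Let $q_K$ be the largest dyadic cube that contains $\bx_K$ and lies in the interior of $K$.
These cubes are disjoint, and $s(q_K)\approx h_K$ by shape regularity. Two dyadic cubes are
nested or disjoint. Therefore
\begin{equation}\label{eq:nested}
q_K\subsetneq q\quad\text{if the dyadic cube $q$ contains $\bx_K$ and some other point
$\bx_{K'}$.}
\end{equation}
In particular, the cubes containing two or more of the points have only $O(L)$ different
side lengths, and all the partitions can be computed in $\tO(N)$ operations.

\begin{lemma}\label{lem:size}
For $0\le j\le J$ we have $\#\cP_j\lesssim LN2^{-dj}$, and the expected value of
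$\#\Gamma_j$ is $O(LN2^{-j})$.
\end{lemma}
\begin{proof}
The case $j=J$ is immediate, so let $j<J$. The parent of the cube of an aggregate contains
more than $2^{dj}$ points. There are at most $N2^{-dj}$ such parents of each side length.
This proves the first bound.

Let $K$ have a face in $\Gamma_j$, and let $q$ be the cube of its aggregate. Then
$s(q)\le1$. Since $\bx_{K'}\notin q$ for a neighbor $K'$, we also have
$\operatorname{dist}(\bx_K,\partial q)\lesssim h_K$. We count these elements in two groups.

First suppose that $h_K>2^{-j}s(q)$. Unless $K$ is the only element of its aggregate,
\eqref{eq:nested} shows that $q_K$ is a subcube of $q$ of side $2^{-i}s(q)$, with
$1\le i\le j+O(1)$. It lies within distance $O(2^{-i}s(q))$ of $\partial q$. For each $i$
there are $O(2^{(d-1)i})$ such subcubes. Each aggregate thus contains $O(2^{(d-1)j})$
elements of the first group, and their total number is $O(LN2^{-j})$.

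Now suppose that $h_K\le2^{-j}s(q)$. Let $s'$ be the least integer power of two with
$s'\ge2^jh_K$. This number does not depend on $\tau$, and $s'\le s(q)\le1$. The boundary of
$q$ lies in the hyperplanes of the dyadic grid of spacing $s'$, whose offset is uniformly
distributed modulo $s'$. The probability that $\bx_K$ is within $O(h_K)$ of these
hyperplanes is $O(h_K/s')=O(2^{-j})$. Summing over $K$ finishes the proof.
\end{proof}

Put $n_j=\#\Gamma_j+\sum_{i\ge j}\#\cP_i$. By Lemma \ref{lem:size}, the expected value of
$\sum_j2^jn_j$ is $O(L^2N)$. We try $\lceil\log_2(2N)\rceil$ independent shifts and keep the
one with the smallest sum. By Markov's inequality, with probability at least $1-1/(2N)$,
\begin{equation}\label{eq:work}
\sum_{j=0}^J2^jn_j\lesssim L^2N .
\end{equation}
The following approximation property holds for every shift.

\begin{lemma}\label{lem:approx}
For $u\in V_b$ and $0\le j\le J$,
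\[
\min_{v\in\cV_j}\tb{u-v}^2\lesssim L^24^j\,|u|_1^2 .
\]
\end{lemma}
\begin{proof}
We choose $v$ on each aggregate separately. An aggregate consisting of one element
contributes at most a constant times the term of that element in $|u|_1^2$. This remains
true if $v$ has to vanish there, because then one of the values $u_e$ is zero.

Take $w$ from Lemma \ref{lem:companion}, extend it by zero, and let $m(q)$ be its mean over
$q$. That lemma gives
\begin{equation}\label{eq:ap1}
\sum_K\omega_K\sum_{e\subset\partial K}(u_e-m(q_K))^2\lesssim|u|_1^2 .
\end{equation}
Let $G\in\cP_j$ have at least two elements, and let $q$ be its cube. Any dyadic cube
$q'\subset q$ contains at most $2^{dj}$ of the disjoint cubes $q_K$. By H\"older's
inequality,
\begin{equation}\label{eq:holder}
\sum_{K:\,q_K\subset q'}\omega_K\le(2^{dj})^{2/d}
\Big(\sum_{K:\,q_K\subset q'}h_K^d\Big)^{1-2/d}\lesssim4^js(q')^{d-2}.
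\end{equation}
For $K\in G$, the chain of dyadic cubes from $q_K$ up to $q$ has length $O(L)$. Applying
the Poincar\'e inequality on each cube of the chain, we get
\[
|m(q_K)-m(q)|^2\lesssim L\sum_{q_K\subsetneq q'\subset q}s(q')^{2-d}\|\nabla w\|_{q'}^2 .
\]
Multiply by $\omega_K$, sum over $K\in G$, and use \eqref{eq:holder}. The cubes $q'$ that
occur have $O(L)$ different sizes, so
\begin{equation}\label{eq:ap2}
\sum_{K\in G}\omega_K|m(q_K)-m(q)|^2\lesssim L^24^j\|\nabla w\|_q^2 .
\end{equation}
If $G$ has no face on $\partial\Omega$, we take $v=m(q)$ on $G$.

Otherwise $v=0$ on $G$. Since $h_K\lesssim s(q)$ for $K\in G$, a concentric dilation $q^*$
of $q$ by a fixed factor contains a ball of radius $s(q)$ centered on $\partial\Omega$. As
$\Omega$ is Lipschitz, $w$ vanishes on a fixed fraction of $q^*$. Consequently
$\|w\|_{q^*}\lesssim s(q)\|\nabla w\|_{q^*}$, and \eqref{eq:holder} yields
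\begin{equation}\label{eq:ap3}
\sum_{K\in G}\omega_K|m(q)|^2\lesssim4^j\|\nabla w\|_{q^*}^2 .
\end{equation}
The cubes $q$ are disjoint. A point lies in $O(1)$ cubes $q^*$ of each size, and hence in
$O(L)$ of them altogether. Summing \eqref{eq:ap2} and \eqref{eq:ap3} over the aggregates
and using \eqref{eq:ap1} and Lemma \ref{lem:companion} proves the assertion.
\end{proof}

\subsection{The auxiliary forms}
For $0\le j\le J$, $u\in V_b$ and $v_i\in\cV_i$, define
\begin{equation}\label{eq:Aj}
\cA_j(u,v_j,\dots,v_J)=|Hu|^2+4^{-j}\tb{u-v_j}^2
+\frac13\sum_{i=j}^{J-1}4^{-i}\tb{v_i-v_{i+1}}^2 .
\end{equation}
These forms are positive definite because $v_J=0$. Our auxiliary space is
$V_b\times\cV_0\times\dots\times\cV_J$, equipped with $\cA_0$.

\begin{lemma}\label{lem:chain}
For all $u\in V_b$,
\begin{equation}\label{eq:aux}
u^tMu\le\min_{v_0,\dots,v_J}\cA_0(u,v_0,\dots,v_J)\lesssim L^3\,u^tMu .
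\end{equation}
Moreover, for $j<J$ and all $u,v_{j+1},\dots,v_J$,
\begin{equation}\label{eq:four}
\cA_{j+1}\le\min_{v_j\in\cV_j}\cA_j\le4\cA_{j+1}.
\end{equation}
\end{lemma}
\begin{proof}
The lower bound in \eqref{eq:aux} follows from $|u|_1\le\tb{u-v_0}$. For the upper bound,
let each $v_i$ be the minimizer in Lemma \ref{lem:approx}. Then
$4^{-i}\tb{v_i-v_{i+1}}^2\lesssim L^2|u|_1^2$, and there are $J\lesssim L$ such terms.

The inequality $(a+a')^2\le4a^2+\frac43a'^2$ gives
\[
4^{-j-1}\tb{u-v_{j+1}}^2\le4^{-j}\tb{u-v_j}^2+\tfrac13\,4^{-j}\tb{v_j-v_{j+1}}^2,
\]
which is the lower bound in \eqref{eq:four}. The choice $v_j=v_{j+1}$ gives the upper
bound.
\end{proof}

\begin{remark}
It is essential that \eqref{eq:four} contains no unspecified constant. With $4$ replaced by
any larger number, the bound for the condition number in Lemma \ref{lem:cycle} below would
be a positive power of $N$.
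\end{remark}

\section{Skeleton systems and their multigrid preconditioner}\label{sec:mg}
Each form $\cA_j$ still involves all the face unknowns. We now reduce it to the skeleton
$\Gamma_j$ and show that the reduced form can be handled at a cost of $\tO(n_j)$.

\subsection{Skeleton systems}
Let $X_j=\mathbb R^{\Gamma_j}\times\cV_j\times\dots\times\cV_J$, with the values on faces
and aggregates as coordinates. Define a symmetric matrix $T_j$ on $X_j$ by
\[
x^tT_jx=\min\{\cA_j(u,v_j,\dots,v_J):\ u\in V_b,\ u|_{\Gamma_j}=u_\Gamma\},\qquad
x=(u_\Gamma,v_j,\dots,v_J).
\]
Then $\dim X_j\le n_j$, $X_J=\{0\}$, and $T_0$ is the matrix of $\cA_0$. We have
$h_{\min}\le\omega_K\le1$ and $4^J\lesssim N$. Using the triangle inequality, starting from
$v_J=0$, we see that the eigenvalues of $\cA_j$ lie between $e^{-O(\Lambda)}$ and
$e^{O(\Lambda)}$. Schur complements inherit such bounds, so that
\begin{equation}\label{eq:crude}
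e^{-O(\Lambda)}I\le T_j\le e^{O(\Lambda)}I\qquad\text{uniformly in }j.
\end{equation}

Let $W$ be the diagonal matrix with $u^tWu=\tb u^2$. For $F\subset\E$, let $H_F$ consist of
the columns of $H$ indexed by $F$, and let $W_F$ be the corresponding block of $W$. Fix
$j<J$, put $F=\E\setminus\Gamma_j$, and define on $\mathbb R^{\T}$
\begin{equation}\label{eq:Dj}
D_j=I+4^jH_FW_F^{-1}H_F^t .
\end{equation}
Let $\cC_j$ be the set of elements with a face in $\Gamma_j$, so that $\#\cC_j\le2n_j$. Let
$\Sigma_j$ be the Schur complement of $D_j$ onto $\cC_j$. Then $\Sigma_j\ge I$, and
$\Sigma_j^{-1}$ is the $\cC_j\times\cC_j$ block of $D_j^{-1}$.

\begin{lemma}\label{lem:formula}
Given $x\in X_j$, put $z_{K,e}=u_e-v_j|_K$ for $e\in\Gamma_j$, $e\subset\partial K$. Define
$r\in\mathbb R^{\cC_j}$ by $r_K=\sum_eH_{K,e}z_{K,e}$, the sum being over these faces. Then
\begin{equation}\label{eq:Tj}
x^tT_jx=r^t\Sigma_j^{-1}r
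+4^{-j}\sum_{e\in\Gamma_j}\sum_{K:\,e\subset\partial K}\omega_Kz_{K,e}^2
+\frac13\sum_{i=j}^{J-1}4^{-i}\tb{v_i-v_{i+1}}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $e\in F$, the function $v_j$ has the same value on the two elements at $e$. We may
therefore use $y_e=u_e-v_j|_K$ as the free variables in the minimization. For every $K$,
either row $K$ of $H$ sums to zero, by (H2), or $v_j|_K=0$. Thus
\[
(Hu)_K=\sum_{e\in\E,\ e\subset\partial K}H_{K,e}(u_e-v_j|_K),
\]
that is, $Hu=H_Fy+r$, with $r$ extended by zero. Boundary faces do not contribute to
$\tb{u-v_j}^2$, and the faces in $F$ contribute $y^tW_Fy$. It remains to use the least
squares identity
\begin{equation}\label{eq:ridge}
\min_y\big(|H_Fy+r|^2+4^{-j}y^tW_Fy\big)=r^tD_j^{-1}r=r^t\Sigma_j^{-1}r . \qedhere
\end{equation}
\end{proof}

Put $E=\Gamma_j\setminus\Gamma_{j+1}$, so that
\begin{equation}\label{eq:split}
X_j=(\mathbb R^E\times\cV_j)\times X_{j+1}.
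\end{equation}
Let $P_j$ be the diagonal block of $T_j$ belonging to $\mathbb R^E\times\cV_j$, and let
$S_j$ be the Schur complement of $T_j$ onto $X_{j+1}$. The columns of $H_E$ are supported
in $\cC_j$, and we regard them as vectors in $\mathbb R^{\cC_j}$.

\begin{lemma}\label{lem:blocks}
We have $T_{j+1}\le S_j\le4T_{j+1}$. Furthermore,
\[
\frac17\begin{pmatrix}U_j&0\\0&\Delta_j\end{pmatrix}\le P_j\le
\frac73\begin{pmatrix}U_j&0\\0&\Delta_j\end{pmatrix},\qquad
U_j=4^{-j}W_E+H_E^t\Sigma_j^{-1}H_E,
\]
where $\Delta_j$ is the diagonal matrix of the form $4^{-j}\tb v^2$ on $\cV_j$.
\end{lemma}
\begin{proof}
For the first assertion, minimize \eqref{eq:four} over the values of $u$ outside
$\Gamma_{j+1}$. For the second, let $u=0$ on $\Gamma_{j+1}$ and $v_i=0$ for $i>j$. Then
\[
\cA_j=|Hu|^2+4^{-j}\big(\tb{u-v_j}^2+\tfrac13\tb{v_j}^2\big).
\]
The matrix $\left(\begin{smallmatrix}1&-1\\-1&4/3\end{smallmatrix}\right)$ has trace $7/3$
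and determinant $1/3$, so its eigenvalues lie in $[1/7,7/3]$. Hence $\cA_j$ lies between
these multiples of $|Hu|^2+4^{-j}u^tWu+4^{-j}\tb{v_j}^2$. Minimize over $u|_F$, using
\eqref{eq:ridge} with $r=H_E(u|_E)$.
\end{proof}

\subsection{Compression of the skeleton systems}
The matrix $\Sigma_j$ is in general dense on each aggregate. To avoid forming it, we use two
known results on graph Laplacians.

\begin{theorem}\label{thm:lap}
Let $\cL$ be the Laplacian of a connected graph with $m$ edges and positive weights, and
let $0<p\le1/2$. There are an absolute constant $c$ and randomized algorithms that achieve
the following with probability at least $1-p$.
\begin{itemize}
\item[(i)] {\rm(Kyng and Sachdeva \cite{KyngSachdeva})} In $O(m\log^c(m/p))$ operations, one
obtains a Cholesky factorization, with at most that many nonzeros, of a matrix
$\widetilde\cL$ such that $\frac12\cL\le\widetilde\cL\le\frac32\cL$.
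\item[(ii)] {\rm(Durfee, Kyng, Peebles, Rao and Sachdeva \cite{DKPRS})} Let $\cS$ be the
Schur complement of $\cL$ onto a vertex set $\cC$, and let $0<\eta\le1/2$. In
$O(m\eta^{-2}\log^c(m/p))$ operations, one obtains a graph Laplacian $\widetilde\cS$ on
$\cC$ with $O(\#\cC\,\eta^{-2}\log^c(m/p))$ edges such that
$e^{-\eta}\cS\le\widetilde\cS\le e^\eta\cS$.
\end{itemize}
\end{theorem}

We shall call these algorithms $O(\Lambda^2)$ times. We take $p=e^{-C\Lambda}$, with $C$ so
large that all calls succeed with probability at least $1-1/(2N)$, and argue on that event.

We also use Richardson's iteration in the following form. Let $P$ be symmetric positive
definite, and let $Z_0$ be symmetric with $k^{-1}P^{-1}\le Z_0\le P^{-1}$. For
$n\ge k\log(1/\delta)$, the operator
\begin{equation}\label{eq:rich}
Z=\sum_{i=0}^{n-1}(I-Z_0P)^iZ_0\quad\text{is symmetric and satisfies}\quad
(1-\delta)P^{-1}\le Z\le P^{-1}.
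\end{equation}

For a symmetric matrix $D$, the comparison matrix $\langle D\rangle$ has the diagonal of $D$
and the off-diagonal entries $-|D_{ik}|$. We call $D$ \emph{admissible} if its dimension is
at most $e^{O(\Lambda)}$ and
$e^{-O(\Lambda)}I\le\langle D\rangle\le e^{O(\Lambda)}I$, with known bounds. A
\emph{two-point term} is a matrix $aa^t$ where $a$ has at most two nonzero entries. We
observe that
\begin{equation}\label{eq:twopoint}
\langle D\rangle\ge\eta I\quad\text{if $D$ is the sum of $\eta I$ and two-point terms.}
\end{equation}
Indeed, the Rayleigh quotient of $\langle D\rangle$ attains its minimum at a nonnegative
vector $x$. For such $x$, the quantity $x^t\langle D\rangle x$ is superadditive in $D$, and
it is nonnegative for each two-point term.

The next lemma combines Theorem \ref{thm:lap} with Gremban's double cover \cite{Gremban}
and a diagonal scaling \cite{DaitchSpielman}. The scaling is found by the continuation
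argument of \cite{AJSS}. We include the proof because we need linear operators and Schur
complements.

\begin{lemma}\label{lem:tools}
Let $D$ be admissible, with $m$ nonzero entries. Each of the following can be constructed
in $\tO(m)$ operations.
\begin{itemize}
\item[(a)] For $e^{-O(\Lambda)}\le\delta<1$, a symmetric operator $Z$ that can be applied in
$\tO(m)$ operations and satisfies $(1-\delta)D^{-1}\le Z\le D^{-1}$.
\item[(b)] For an index set $\cC$ and $\Lambda^{-1}\lesssim\eta\le1/2$, a sum $\Sigma'$ of
$\tO(\#\cC)$ two-point terms with $e^{-\eta}\Sigma\le\Sigma'\le e^\eta\Sigma$, where
$\Sigma$ is the Schur complement of $D$ onto $\cC$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose that $\sigma_i=D_{ii}-\sum_{k\ne i}|D_{ik}|>0$ for all $i$. This step
does not use the spectral bounds. Form a graph with two vertices $i^+,i^-$ for each index
and one further vertex $o$. If $D_{ik}<0$, insert the edges $i^+k^+$ and $i^-k^-$. If
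$D_{ik}>0$ and $i\ne k$, insert $i^+k^-$ and $i^-k^+$. These edges have weight $|D_{ik}|$.
Finally, join $i^+$ and $i^-$ to $o$ with weight $\sigma_i$. The graph is connected.

Let $\cL$ be its Laplacian and put $Qx=(x,-x,0)$. Then $\cL Q=QD$, and the range of $Q$ is
orthogonal to the constants. Hence $Q^t\cL^\dagger Q=2D^{-1}$, where $\dagger$ denotes the
pseudoinverse. By Theorem \ref{thm:lap}(i), the operator
$\frac14Q^t\widetilde\cL^\dagger Q$ lies between $\frac13D^{-1}$ and $D^{-1}$. Now
\eqref{eq:rich} gives (a).

For (b), let $\cS$ be the Schur complement of $\cL$ onto $\cC^+\cup\cC^-\cup\{o\}$. The
extension of $(x,-x,0)$ with least energy is unique, and so is again antisymmetric. The form
of $\cS$ at $(x,-x,0)$ therefore equals $2x^t\Sigma x$. Define $2x^t\Sigma'x$ as the form at
$(x,-x,0)$ of the matrix $\widetilde\cS$ from Theorem \ref{thm:lap}(ii). Each edge of
$\widetilde\cS$ contributes one two-point term.

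\emph{Step 2.} In general, it suffices to find a vector $x$ such that $x$ and
$\langle D\rangle x$ have positive entries. Step 1 then applies to
$\operatorname{diag}(x)D\operatorname{diag}(x)$, and both (a) and (b) are invariant under
diagonal scaling.

Put $D(t)=\langle D\rangle+tI$, and call $x$ a scaling for $t$ if $x$ and $D(t)x$ have
positive entries. The vector $\mathbf 1$ of ones is a scaling for some $t=e^{O(\Lambda)}$.
Suppose that we have a scaling for $t$. Let $t'=0$ if $t$ is below the known lower bound
for $\langle D\rangle$, and let $t'=t/2$ otherwise. Then $D(t')\le D(t)\le2D(t')$. Step 1,
applied to the scaled matrix $D(t)$, thus yields a preconditioner for $D(t')$ with
condition number at most $4$. In $O(\Lambda)$ Richardson steps we find $x'$ with
$\|D(t')x'-\mathbf 1\|_\infty\le\frac12$. The matrix $D(t')$ is positive definite with
nonpositive off-diagonal entries, so its inverse has nonnegative entries and a positive
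diagonal. Hence $x'$ is a scaling for $t'$. We reach $t'=0$ after $O(\Lambda)$ rounds.
\end{proof}

From now on let $\theta=1+1/J$.

\begin{lemma}\label{lem:fast}
Let $j<J$ and $e^{-O(\Lambda)}\le\delta<1$. In $\tO(N)$ operations one can construct
symmetric operators $\widehat T_j$ and $R_j$, each applicable in $\tO(n_j)$ operations,
such that
\[
T_j\le\widehat T_j\le\theta T_j,\qquad
(1-\delta)\widehat P_j^{-1}\le R_j\le\widehat P_j^{-1}.
\]
Here $\widehat P_j$ is the first diagonal block of $\widehat T_j$ in the splitting
\eqref{eq:split}.
\end{lemma}
\begin{proof}
By (H1), the matrix $D_j$ is the sum of $I$ and $O(N)$ two-point terms. It is admissible by
\eqref{eq:twopoint}. Here and below, the upper bound for the comparison matrix follows from
the size of the trace. Apply Lemma \ref{lem:tools}(b) with $\cC=\cC_j$ and
$\eta=\frac14\log\theta$, and set $\widetilde\Sigma=\Sigma'+\eta I$. This matrix is
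admissible and has $\tO(n_j)$ nonzeros. Since $\Sigma_j\ge I$,
\[
e^{-\eta}\Sigma_j\le\widetilde\Sigma\le e^{2\eta}\Sigma_j .
\]
Lemma \ref{lem:tools}(a) provides $Z$ with
$e^{-\eta}\widetilde\Sigma^{-1}\le Z\le\widetilde\Sigma^{-1}$, and hence
$\Sigma_j^{-1}\le e^{3\eta}Z\le\theta\Sigma_j^{-1}$. We define $\widehat T_j$ by replacing
$\Sigma_j^{-1}$ with $e^{3\eta}Z$ in \eqref{eq:Tj}. The maps $x\mapsto z$ and $x\mapsto r$
have $O(n_j)$ nonzeros. The form $\tb{v_i-v_{i+1}}^2$ is a sum of $\#\cP_i$ squared
differences, with weights computed in the setup. So $\widehat T_j$ has the stated
properties.

Next, the matrix $\widetilde U=4^{-j}W_E+H_E^t\widetilde\Sigma^{-1}H_E$ lies between
$\frac12U_j$ and $2U_j$. With the diagonal matrix $\Theta=4^jW_E^{-1}$, the Woodbury
identity reads
\[
\widetilde U^{-1}=\Theta-\Theta H_E^t\big(\widetilde\Sigma+H_E\Theta H_E^t\big)^{-1}H_E\Theta .
\]
By (H1) and \eqref{eq:twopoint}, the matrix in parentheses is admissible, and it has
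$\tO(n_j)$ nonzeros. Replace its inverse by the operator of Lemma \ref{lem:tools}(a) with
tolerance $\delta'$. The subtracted term is at most $\Theta$, so the resulting operator lies
between $\widetilde U^{-1}$ and $\widetilde U^{-1}+\delta'\Theta$. Both $\Theta$ and
$\widetilde U$ have norm at most $e^{O(\Lambda)}$. For a suitable
$\delta'=e^{-O(\Lambda)}$, the operator is therefore at most $2\widetilde U^{-1}$.

Together with $\Delta_j^{-1}$, it forms a block diagonal operator that is spectrally
equivalent to $\widehat P_j^{-1}$ with absolute constants, by Lemma \ref{lem:blocks}. After
rescaling, $O(\Lambda)$ steps of \eqref{eq:rich} give $R_j$.
\end{proof}

\subsection{The multigrid cycle}
In the splitting \eqref{eq:split}, let $C_j$ be the upper right block of $\widehat T_j$, and
let $\widehat S_j$ be the Schur complement of $\widehat T_j$ onto $X_{j+1}$. For symmetric
$R$ and $Y$, write
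\[
\cB_j(R,Y)=\begin{pmatrix}R&0\\0&0\end{pmatrix}
+\begin{pmatrix}-RC_j\\I\end{pmatrix}Y\begin{pmatrix}-C_j^tR&I\end{pmatrix}.
\]
Block elimination gives $\widehat T_j^{-1}=\cB_j(\widehat P_j^{-1},\widehat S_j^{-1})$. Let
$B_J$ and $\widehat T_J$ be the trivial operators on $X_J=\{0\}$, and let $\kappa_J=1$. For
$j=J-1,\dots,0$, define
\begin{equation}\label{eq:cycle}
\begin{gathered}
Y_j=\frac{(1+\kappa_{j+1})B_{j+1}-B_{j+1}\widehat T_{j+1}B_{j+1}}{\kappa_{j+1}},\\
B_j=\theta\,\cB_j(R_j,\theta Y_j),\qquad
\kappa_j=\theta^4\,\frac{(1+\kappa_{j+1})^2}{\kappa_{j+1}} .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cycle}
For a suitable $\delta=e^{-O(\Lambda)}$ in Lemma \ref{lem:fast}, and for all $j$,
\[
\widehat T_j^{-1}\le B_j\le\kappa_j\widehat T_j^{-1},\qquad\kappa_j\le e^4(3J+1).
\]
If \eqref{eq:work} holds, then $B_0$ can be applied in $\tO(N)$ operations.
\end{lemma}
\begin{proof}
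The bound for $\kappa_j$ follows from $1\le\kappa_j\le\theta^4(\kappa_{j+1}+3)$ and
$\theta^J\le e$.

Assume the operator bounds on level $j+1$, and write $\kappa=\kappa_{j+1}$. The polynomial
$t(1+\kappa-t)/\kappa$ maps $[1,\kappa]$ into $[1,(1+\kappa)^2/(4\kappa)]$. Thus
\[
\widehat T_{j+1}^{-1}\le Y_j\le\frac{(1+\kappa)^2}{4\kappa}\widehat T_{j+1}^{-1}.
\]
Lemmas \ref{lem:blocks} and \ref{lem:fast} give
$\theta^{-1}\widehat T_{j+1}\le\widehat S_j\le4\theta\widehat T_{j+1}$. It follows that
$\widehat S_j^{-1}\le\theta Y_j\le\theta^{-2}\kappa_j\widehat S_j^{-1}$. Since
$\theta^{-2}\kappa_j\ge1$, the operator $B^\circ=\cB_j(\widehat P_j^{-1},\theta Y_j)$
satisfies
\begin{equation}\label{eq:ideal}
\widehat T_j^{-1}\le B^\circ\le\theta^{-2}\kappa_j\widehat T_j^{-1}.
\end{equation}
By \eqref{eq:crude} and the bounds just proved, the norms of $\widehat P_j^{-1}$, $C_j$,
$Y_j$ and $(B^\circ)^{-1}$ are at most $e^{O(\Lambda)}$, with constants independent of $j$
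and $\delta$. Hence $\|\cB_j(R_j,\theta Y_j)-B^\circ\|\le\delta e^{O(\Lambda)}$. One choice
of $\delta=e^{-O(\Lambda)}$, the same on all levels, therefore ensures that
\[
\theta^{-1}B^\circ\le\cB_j(R_j,\theta Y_j)\le\theta B^\circ .
\]
With \eqref{eq:ideal}, this completes the induction.

An application of $B_j$ consists of two applications of $B_{j+1}$ and a bounded number of
applications of $R_j$, $\widehat T_j$ and $\widehat T_{j+1}$. Level $j$ is thus visited
$2^j$ times. Since $n_{j+1}\le n_j$, the total cost is $\tO(\sum_j2^jn_j)=\tO(N)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polytope of diameter one, and let
$\T$ be a conforming, shape-regular simplicial mesh with $N$ elements. Assume
\eqref{eq:coef} with an elementwise constant field $\bb$, and let $A$ and $A_r$ be the
original and reduced matrices of the lowest order scheme \eqref{eq:wg}. With probability at
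least $1-1/N$, a randomized algorithm constructs symmetric positive definite linear
operators $B$ and $B_r$ such that
\[
\kappa(BA)\lesssim\beta/\alpha,\qquad\kappa(B_rA_r)\lesssim\beta/\alpha .
\]
The construction and each application take $O(N\Lambda^c)$ arithmetic operations, with
$\Lambda$ given by \eqref{eq:logs}. The exponent $c$ is absolute, and the other constants
depend only on $\Omega$ and the shape regularity.

Consequently, for any right-hand side and $0<\varepsilon<1$, the preconditioned conjugate
gradient method reduces the energy norm of the error by the factor $\varepsilon$ in
$O\big(N\Lambda^c\sqrt{\beta/\alpha}\,\log(2/\varepsilon)\big)$ operations.
\end{theorem}
\begin{proof}
With probability at least $1-1/N$, the bound \eqref{eq:work} holds and all calls of Theorem
\ref{thm:lap} succeed. The setup of the $J$ levels costs $\tO(N)$.

Let $\Pi:X_0\to V_b$ be the projection onto the first component. The matrix
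$\Pi T_0^{-1}\Pi^t$ is the inverse of the matrix of the form
$u\mapsto\min_{v_0,\dots,v_J}\cA_0$. By \eqref{eq:aux} and Lemmas \ref{lem:fast} and
\ref{lem:cycle},
\[
L^{-3}M^{-1}\lesssim\Pi B_0\Pi^t\lesssim LM^{-1}.
\]
Rescale this operator and take $O(L^4)$ steps of \eqref{eq:rich} with $P=M$. We obtain an
operator $B_r$ of cost $\tO(N)$ with $\frac12M^{-1}\le B_r\le M^{-1}$. By Lemma
\ref{lem:model}, every eigenvalue $\mu$ of $B_rA_r$ satisfies
$\alpha\lesssim\mu\lesssim\beta$.

For the original system, set
\[
B=\begin{pmatrix}A_0^{-1}&0\\0&0\end{pmatrix}
+\frac1\beta\begin{pmatrix}-A_0^{-1}A_{0b}\\I\end{pmatrix}B_r
\begin{pmatrix}-A_{0b}^tA_0^{-1}&I\end{pmatrix}.
\]
The eigenvalues of $BA$ are $1$ and those of $\beta^{-1}B_rA_r$. The last assertion is the
standard convergence estimate for conjugate gradients.
\end{proof}

\begin{remark}
For elementwise constant $\mathbb A$, the first identity in \eqref{eq:CR} shows that $A_r$
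is the Crouzeix--Raviart stiffness matrix. It is also the matrix of the hybridized lowest
order Raviart--Thomas method \cite{ArnoldBrezzi}. Theorem \ref{thm:main} covers these
systems as well. The argument does not apply to conforming linear elements, since a vertex
belongs to many elements and (H1) fails.
\end{remark}

\section{Polytopal meshes and concluding remarks}\label{sec:poly}
Weak Galerkin methods on polytopal meshes were left for future work in \cite{CWWY}. Let
$\T$ now consist of polytopes with connected interiors and flat faces, each interior face
being shared by two elements. We call $\T$ shape-regular if it has a conforming,
shape-regular simplicial refinement that resolves all faces and has a bounded number of
simplices in each element.

Following \cite{MuWangYe}, let $v_0$ be affine on each element, let $v_b$ be constant on
each face and zero on $\partial\Omega$, and define the symmetric form $a_h$ by
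\begin{equation}\label{eq:stab}
a_h(v,v)=\sum_K\Big[\big(\mathbb A\,\bg_K(v_b),\bg_K(v_b)\big)_K
+\rho\,h_K^{-1}\sum_{e\subset\partial K}|e|\,\big(v_0(\bx_e)-v_e\big)^2\Big].
\end{equation}
Here $\bx_e$ is the centroid of $e$, and $\rho$ is a stabilization parameter.

\begin{theorem}\label{thm:poly}
Assume \eqref{eq:coef} with an elementwise constant $\bb$, and let
$\alpha\le\rho\le\beta$. Then the conclusions of Theorem \ref{thm:main} hold for the scheme
\eqref{eq:stab} on shape-regular polytopal meshes of $\Omega$.
\end{theorem}
\begin{proof}
Let $\bx_K$ be the barycenter of one of the simplices in $K$. Properties (H1) and (H2) are
unchanged. We check Lemma \ref{lem:model}, for which we may take $\mathbb A=I+\bb\bb^t$ and
$\rho=1$. The term $|Hu|^2$ does not involve $v_0$. The upper bound for the other terms
follows by taking $v_0|_K$ to be the optimal constant in $|u|_1^2$.

For the lower bound, put $r_e=u_e-v_0(\bx_e)$ for $e\subset\partial K$. The divergence
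theorem gives $\bg_K(u)=\nabla v_0+\bg_K(r)$, and so
$h_K|\nabla v_0|\lesssim h_K|\bg_K(u)|+|r|$. Therefore
\[
\omega_K\sum_{e\subset\partial K}(u_e-v_0(\bx_K))^2\lesssim
|K|\,|\bg_K(u)|^2+h_K^{-1}\sum_{e\subset\partial K}|e|\,r_e^2 ,
\]
as required. If $u=0$ and $r=0$, the same identity forces $v_0=0$. Thus $A_0$ is positive
definite, and it is block diagonal with blocks of size $d+1$.

The proof of Lemma \ref{lem:companion} applies with $w$ piecewise linear on the simplicial
refinement. Beyond these two lemmas, Sections \ref{sec:aux} and \ref{sec:mg} use three
facts about the mesh. Each element has boundedly many faces, neighbors have comparable
diameters, and $K$ contains a ball of radius $\approx h_K$ about $\bx_K$. All three hold
here.
\end{proof}

We close with the limits of what has been proved.
\begin{enumerate}
\item The operation counts refer to exact arithmetic. The condition number is independent
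of $\bb$, but the cost contains a power of $\log(2+\|\bb\|_\infty)$. We have not optimized
the exponent $c$, and we report no numerical experiments. The discretization error, which
may itself depend on the anisotropy, is not considered.
\item The field in \eqref{eq:coef} is elementwise constant. A coefficient
$I+\bb(x)\bb(x)^t$ with an arbitrary field is covered if it is evaluated at one point of
each element. With exact integration, it is covered if the oscillation of $\bb$ on each
element is bounded by a constant.
\item A second strong direction, large jumps of the transverse diffusion, or a weak
gradient of higher degree leads to several rows of $H$ for one element. Then $D_j-I$ need
not be a sum of two-point terms, and our proof does not apply. Kyng and Zhang
\cite{KyngZhang} have shown that some slight block generalizations of Laplacian systems are
already as hard to solve as general linear systems.
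\end{enumerate}

\end{document}
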